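\documentclass[twoside,11pt]{amsart}
\usepackage{amsmath,amssymb,mathtools}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{Assumption}{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ps}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\Adam}{\textsc{Adam}}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title[Optimal rates for Adam on convex functions]{Adaptivity accelerates: optimal rates of convergence for Adam on convex functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The study of adaptive algorithms through differential equations has suggested that, on convex functions, they are no faster than gradient descent. We prove that they are faster when the gradient and the Hessian are Lipschitz. With constant hyper-parameters and a positive initial second moment, the last iterate of \Adam{} has error $\widetilde O(K^{-2}+\sigma K^{-1/2})$ with high probability after $K$ steps with gradient noise $\sigma$. The bound is global, independent of the dimension, and optimal among first order methods up to logarithms. On strongly convex functions with exact gradients, \Adam{} converges globally at the accelerated linear rate. Momentum alone does not explain these results: without the second moment the algorithm is the Heavy Ball method, whose best worst-case rate on the same class we show to be $K^{-4/3}$, up to logarithms. The original, zero-initialized and bias-corrected \Adam{} also beats this barrier, with error $\widetilde O((d/K)^{3/2})$ in dimension $d$. All upper bounds follow from one Lyapunov functional.
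\end{abstract}

\maketitle

\section{Introduction}

Training a statistical model usually amounts to solving
\begin{equation}\label{eq:problem}
\min_{\theta\in\R^d} f(\theta)
\end{equation}
with access only to gradients of $f$, which may be noisy. The method most used for this purpose in deep learning is \Adam{} \cite{KB}. It is obtained from Polyak's Heavy Ball method \cite{Pol} by dividing each coordinate of the step by the square root of a running average of squared gradients. Belotto da Silva and Gazeau \cite{BG} described both algorithms, and several others, by one system of differential equations. For convex $f$, their rate for \Adam{} is $O(1/t)$, and it holds only down to a neighbourhood of the minimum. They read this as evidence that adaptivity slows down convex optimization. They then asked whether, compared with stochastic gradient descent, it can nevertheless reduce the variance and speed up convex training.

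We answer the question about speed, for the discrete algorithms and for convex functions with Lipschitz gradient and Lipschitz Hessian. The hyper-parameters may depend on the number $K$ of steps, but they are constant during the run. There is no restart, projection, averaging of iterates or learning rate schedule. Writing $\widetilde O$ for a bound up to logarithms, we find the following.

\begin{enumerate}
\item \emph{\Adam{} is an optimal method.} In the form called \Adam{} \emph{without rescaling} in \cite{BG}, started with a positive second moment, its last iterate has error $\widetilde O(K^{-2}+\sigma K^{-1/2})$. These are the rates of the accelerated methods of Nesterov \cite{Nes} and Lan \cite{Lan}. With exact gradients, the best iterate has error $\widetilde O(K^{-2})$ for \emph{every} learning rate, so that no constant of $f$ needs to be known. On $\mu$-strongly convex functions the number of steps is of order $\mu^{-1/2}$, up to a logarithm.
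\item \emph{The same algorithm without adaptivity is not optimal.} Whatever its two parameters, the Heavy Ball method has worst-case error at least of order $K^{-4/3}$, and this exponent is attained. On $\mu$-strongly convex functions it needs at least of order $\mu^{-3/4}$ steps.
\item \emph{The separation also holds for the original algorithm.} With zero initialization and bias correction, as in \cite{KB}, \Adam{} has error $\widetilde O((d/K)^{3/2})$. The lower bound in (2) holds with $d=O(\log K)$.
\end{enumerate}

The reason is the following. A momentum method which moves fast can gain more energy from discretization errors than it loses to friction. With a constant step size, this can only be prevented by a step size which is too small for the end of the run. The second moment of \Adam{} limits the speed while the energy is large, and it lets the step size grow as the energy decreases.

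Section \ref{sec:Model} presents the algorithms, the assumptions and a basic energy functional. Section \ref{sec:Analysis} contains the Lyapunov functional and a general convergence theorem. \textbf{The main results are stated in Section \ref{sec:Appl}}, which can be read directly after Section \ref{sec:Model}: item (1) is Corollary \ref{cor:main}, item (2) is Theorem \ref{thm:HB} and item (3) is Theorem \ref{thm:KB}. Section \ref{sec:Considerations} discusses their optimality and their limits. The longer proofs are in the Appendix.

\subsection{Related work}

On smooth convex functions, gradient descent has error $O(1/K)$ and Nesterov's method has error $O(1/K^2)$ \cite{Nes}. With noise, the best possible rate is $K^{-2}+\sigma K^{-1/2}$ \cite{NY,Nem,Lan}. The Heavy Ball method is accelerated on quadratic functions \cite{Pol}, and an $O(1/K)$ rate on smooth convex functions is proved in \cite{GFJ}. Lessard, Recht and Packard \cite{LRP} found that it can cycle. Goujaud, Taylor and Dieuleveut \cite{GTD} used cycles to rule out its acceleration on smooth strongly convex functions, even when the Hessian is Lipschitz. Their statement is uniform over all initial conditions. We borrow from them the idea of prescribing a trajectory and then building a function which produces it. Our trajectories, however, must start at rest and at a bounded distance from the minimum. This allows a partial acceleration, whose exponent we determine. The same exponent $4/3$ appears as an upper bound for second order integrators in \cite{ZMSJ}.

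The differential equation of \Adam{} was introduced in \cite{BG} and by Barakat and Bianchi \cite{BB}. The discrete algorithm can diverge \cite{RKK}. Its global convergence theorems, for example \cite{DBBU,IJ}, do not give accelerated rates on convex functions. Advantages of \Adam{} under non-uniform smoothness are studied in \cite{WZMSMC,VSB}, whereas our functions are uniformly smooth. The closest results to ours are the following two. Dereich, Jentzen and Riekert \cite{DJR} prove that \Adam{} has the accelerated linear rate \emph{locally}, near a minimum with positive definite Hessian. Yu, Chen and Xu \cite{YCX} obtain accelerated rates on convex functions for \emph{modified} methods inspired by \Adam{}. Earlier accelerated adaptive methods, such as \cite{LYC}, also build a Nesterov-type coupling into the algorithm. We know of no earlier global accelerated rate for the recursion of \Adam{} itself on a general class of convex functions.

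Several of our tools are known. The basic energy is the discrete form of the one in \cite{BG}, which goes back to Alvarez \cite{Alv}. Correcting it by a term of the size of one step is classical for the St\"ormer--Verlet scheme \cite{HLW}. A Lipschitz Hessian was used to control restarted Heavy Ball methods in the non-convex setting in \cite{LL,MT}; the trapezoidal estimate \eqref{eq:trap} is used in \cite{MT}. Bai, Zhao, Zhou, Xu and Zhang \cite{BZZXZ} observed, on degenerate polynomials, that the second moment of \Adam{} can decouple from the gradient, and that the effective learning rate then grows exponentially. The proof of Theorem \ref{thm:main} establishes a global form of this effect.

\section{Presentation of the model}\label{sec:Model}

\subsection{Compact notation}

Squares, square roots and quotients of vectors are taken coordinate by coordinate, and a scalar added to a vector is added to each coordinate. We write $\norm{\cdot}$ for the Euclidean norm and the associated operator norm, and $\norm{x}_P^2=\ps{Px}{x}$ for a positive definite matrix $P$. Unless we say otherwise, $c$ and $C$ denote positive absolute constants.

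\subsection{Presentation of the discrete model}

Fix $\beta_1,\beta_2\in[0,1)$, and put
\[
h=1-\beta_1,\qquad q=1-\beta_2 .
\]
Starting from $\theta_0\in\R^d$, $m_0=0$ and $v_0\in\R_{\ge0}^d$, we consider
\begin{equation}\label{eq:model}
\left\{
\begin{aligned}
g_k&=\nabla f(\theta_k)+\xi_k,\\
m_{k+1}&=\beta_1m_k+h\,g_k,\\
v_{k+1}&=\beta_2v_k+q\,g_k^2,\\
\theta_{k+1}&=\theta_k-P_{k+1}^{-1}m_{k+1}.
\end{aligned}\right.
\end{equation}
The diagonal matrices $P_k$ are given in Table \ref{tab:1}, where $s>0$ is the learning rate. We set $\theta_{-1}=\theta_0$ and $\Delta_k=\theta_k-\theta_{k-1}$, so that $m_k=-P_k\Delta_k$.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{|l|c|c|}
\hline
\textbf{Algorithm} & diagonal of $P_k$ & conditions\\ \hline
Heavy Ball & $w$ & $w>0$\\ \hline
\Adam{} without rescaling & $\sqrt{v_k+\eps}\,/s$ & $v_0>0$, $\eps\ge0$\\ \hline
Original \Adam{} & $(1-\beta_1^k)\bigl(\sqrt{v_k/(1-\beta_2^k)}+\sqrt\eps\bigr)/s$ & $v_0=0$, $\eps>0$\\ \hline
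\end{tabular}
\smallskip
\caption{\label{tab:1}The second row is the recursion of \cite[\S 4.2.2]{BG}. The third row is the algorithm of \cite{KB}, with stabilizer $\sqrt\eps$; for it we set $P_0=0$.}
\end{table}

\begin{Assumption}\label{ass:f}
The function $f$ is convex and $C^2$, and it attains its minimum $f_\star$ at a point $\theta_\star$. There are positive constants $L,M,G,D$ such that:
\begin{itemize}
\item[(a)] $\norm{\nabla^2f(x)}\le L$ and $\norm{\nabla^2f(x)-\nabla^2f(y)}\le M\norm{x-y}$ for all $x,y$;
\item[(b)] $f(\theta_0)-f_\star\le G$, and $\norm{\theta-\theta_\star}\le D$ whenever $f(\theta)-f_\star\le G$.
\end{itemize}
\end{Assumption}

We do not assume that the trajectory is bounded; this will be proved. Part (a) gives the standard inequality
\begin{equation}\label{eq:grad}
\norm{\nabla f(\theta)}^2\le 2L\,(f(\theta)-f_\star).
\end{equation}
It also gives $G\le LD^2/2$, because the sublevel set in (b) contains the ball of radius $\sqrt{2G/L}$ around $\theta_\star$. Convexity is used only through
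\begin{gather}
\ps{\nabla f(\theta)}{\theta-\theta_\star}\ge f(\theta)-f_\star,\label{eq:star}\\
f(\theta)-f_\star\le aG\ \Longrightarrow\ \norm{\theta-\theta_\star}\le aD\qquad(a\ge1).\label{eq:level}
\end{gather}
Our upper bounds therefore also hold for functions which are only star-convex around $\theta_\star$.

\begin{Assumption}\label{ass:noise}
There is $\sigma\ge0$ such that $\norm{\xi_k}\le\sigma$ and $\mathbb E[\xi_k\mid\xi_0,\dots,\xi_{k-1}]=0$ for all $k$.
\end{Assumption}

Both assumptions are in force in all our upper bounds. The case $\sigma=0$ is the deterministic algorithm.

\subsection{The continuous time picture}\label{ssec:ODE}

This subsection is only a motivation, and no proof depends on it. The differential equation of \Adam{} without rescaling is \cite{BG}
\[
\dot\theta=-m/\sqrt{v+\eps},\qquad \dot m=(\nabla f(\theta)-m)/\alpha_1,\qquad \dot v=(\nabla f(\theta)^2-v)/\alpha_2,
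\]
where $\alpha_2/\alpha_1=h/q$. Suppose that $\eps$ and $\nabla f(\theta)^2$ are negligible compared with $v$, so that $v=v_0e^{-t/\alpha_2}$. We eliminate $m$ and use the new time $\tau=4\alpha_2\alpha_1^{-1/2}e^{t/(4\alpha_2)}$, a change of the kind studied in \cite{WWJ}. This gives
\[
\frac{d^2\theta}{d\tau^2}+\frac r\tau\,\frac{d\theta}{d\tau}+\frac{\nabla f(\theta)}{\sqrt{v_0}}=0,
\qquad r=4\,\frac{1-\beta_1}{1-\beta_2}-1,
\]
which is Nesterov's differential equation \cite{SBC}. The convergence condition $3+\beta_2>4\beta_1$ of \cite{BG} says exactly that $r>0$.

To turn this remark into a theorem, one has to prove that the gradient does remain comparable to $\sqrt v$ or smaller. One also has to control a discretization which does not have Nesterov's look-ahead gradient.

\subsection{An energy functional and a natural assumption}

We consider
\begin{equation}\label{eq:energy}
E_k=f(\theta_k)-f_\star+T_k,\qquad T_k=\frac1{2h}\norm{\Delta_k}^2_{P_k}.
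\end{equation}
The kinetic energy $T_k$ is dissipated provided that $P_k$ does not decrease too fast.

\begin{Assumption}\label{ass:P}
We have $h\le1/4$, and $P_{k+1}\succeq\beta_1P_k$ for all $k$.
\end{Assumption}

Since $v_{k+1}\ge\beta_2v_k$, the matrix inequality holds for \Adam{} without rescaling when $\beta_2\ge\beta_1^2$, and for the original \Adam{} when $\beta_2=\beta_1$. It always holds for the Heavy Ball.

\begin{lemma}\label{lem:energy}
Under Assumption \ref{ass:P}, we have $E_{k+1}\le E_k+\frac L2\norm{\Delta_{k+1}}^2+\sigma\norm{\Delta_{k+1}}$.
\end{lemma}

\begin{proof}
Since $hg_k=m_{k+1}-\beta_1m_k$,
\[
\ps{g_k}{\Delta_{k+1}}\le-\frac1{2h}\Bigl(\norm{m_{k+1}}^2_{P_{k+1}^{-1}}-\beta_1^2\norm{m_k}^2_{P_{k+1}^{-1}}\Bigr)\le-T_{k+1}+T_k .
\]
Insert this in $f(\theta_{k+1})\le f(\theta_k)+\ps{g_k-\xi_k}{\Delta_{k+1}}+\frac L2\norm{\Delta_{k+1}}^2$.
\end{proof}

\section{Convergence analysis}\label{sec:Analysis}

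The results of this section hold for any positive diagonal matrices $P_k$ which are determined by $\xi_0,\dots,\xi_{k-1}$. They are proved in Appendix \ref{app:general}.

\subsection{A Lyapunov functional}

The error term in Lemma \ref{lem:energy} is quadratic in the step, which is too large for an accelerated rate. We therefore use
\begin{equation}\label{eq:Lyap}
\cE_k=E_k-\frac12\ps{\nabla f(\theta_k)}{\Delta_k}-\frac14\ps{m_k}{\theta_{k-1}-\theta_\star}.
\end{equation}
The first correction makes the error cubic. The second turns the dissipation of kinetic energy into a decrease of $f$. Unlike the functional of \cite{BG}, it contains no weighted distance to $\theta_\star$, so the variations of the weights in such a distance never have to be summed. When $P_k$ is invertible we put
\[
A_k=h\norm{\theta_k-\theta_\star}^2_{P_k},\qquad
Q_k=h\norm{\nabla f(\theta_k)}^2_{P_k^{-1}},\qquad
J_k=\norm{I-\beta_1P_kP_{k+1}^{-1}} .
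\]

\begin{lemma}\label{lem:Lyap}
Suppose that Assumption \ref{ass:P} holds and that $P_k$ is invertible. Then
\begin{equation}\label{eq:sandwich}
\tfrac12E_k-A_k-Q_k\le\cE_k\le\tfrac32E_k+A_k+Q_k,
\end{equation}
and
\begin{equation}\label{eq:step}
\begin{aligned}
\cE_{k+1}\le{}&\Bigl(1-\frac h4\Bigr)\cE_k+h(A_k+Q_k)+hJ_k\norm{g_k}^2_{P_k^{-1}}+\frac M{12}\norm{\Delta_{k+1}}^3\\
&-\ps{\xi_k}{\tfrac12(\Delta_k+\Delta_{k+1})+\tfrac h4(\theta_k-\theta_\star)}.
\end{aligned}
\end{equation}
\end{lemma}

\subsection{Rate of convergence}

Throughout the paper we write
\[
\eta=\frac1{320},\qquad \gamma=1-\frac h8,\qquad \ell=1+\log\frac K\delta,
\]
where $K\ge1$ is the number of steps and $\delta\in(0,1)$ is a probability of failure. The next theorem says that, to bound the energy by a sequence $B_k$, it is enough to check three conditions while assuming twice that bound.

\begin{theorem}[Comparison principle]\label{thm:comparison}
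Suppose that Assumption \ref{ass:P} holds, and let $0\le k_0\le K$. Let $B_k$ and $w_k$, for $k_0\le k\le K$, be deterministic positive numbers such that $B_{k+1}\ge\gamma B_k$ and
\begin{equation}\label{eq:lambda}
E_{k_0}\le\eta B_{k_0},\qquad P_k\succeq w_kI,\qquad
\lambda_k:=\frac{hL}{w_k}+\sigma\sqrt{\frac{\ell}{w_kB_k}}\le\eta .
\end{equation}
Suppose that for each $k\in[k_0,K]$, the inequalities $E_j\le2B_j$ for $k_0\le j\le k$ imply
\[
\text{\rm(a)}\ A_k\le\eta B_k,\qquad
\text{\rm(b)}\ M\norm{\Delta_k}\le\eta w_k,\qquad
\text{\rm(c)}\ \sum_{j=k_0}^{k-1}\gamma^{k-1-j}J_j\lambda_j\le\eta .
\]
Then, with probability at least $1-\delta$, we have $E_k\le B_k$ for all $k\in[k_0,K]$.
\end{theorem}

Condition (a) asks that the effective learning rate $P_k^{-1}$ be large enough to make progress. Condition (b) is a speed limit: the cubic error must be smaller than the friction. Condition (c) limits the effect of sudden changes of $P_k$. The three algorithms differ in how they reconcile (a) with (b).

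\section{Convergence results: application to first order algorithms}\label{sec:Appl}

\subsection{\Adam{} without rescaling}

Let $\underline v>0$ and $\overline v$ be the smallest and the largest coordinate of $v_0$, and put
\[
w_k=\frac{\sqrt{\beta_2^k\,\underline v+\eps}}{s},\qquad
\Gamma=\sqrt{\frac{\overline v+LG}{\underline v}},\qquad
\Lambda=L+\frac{LD^2}{s^2}+\frac{M^2s^2}{L}.
\]

\begin{theorem}[Convergence of \Adam{} without rescaling]\label{thm:main}
There is an absolute constant $C_0$ with the following property. Suppose that
\begin{equation}\label{eq:hyp}
h\le\frac14,\qquad q\le\frac h{10},\qquad C_0\Gamma h\,w_0D^2\le G,
\end{equation}
and put
\[
w_\star=C_0\Gamma^2\Bigl(h\Lambda+\frac\sigma D\sqrt{\frac\ell h}+\frac\sigma s\Bigr).
\]
\begin{enumerate}
\item[(I)] If $w_K\ge w_\star$, then with probability at least $1-\delta$,
\[
f(\theta_k)-f_\star\le C_0\bigl(G\beta_2^k+\Gamma h\,w_kD^2\bigr)\qquad\text{for all }k\le K.
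\]
\item[(II)] Suppose that $\sigma=0$, that $f(\theta)-f_\star\ge\frac\mu2\norm{\theta-\theta_\star}^2$ for all $\theta$, and that $w_\star\le\sqrt\eps/s\le\mu/(C_0\Gamma h)$. Then $f(\theta_k)-f_\star\le C_0G\beta_2^{k/2}$ for all $k\ge0$.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:main}. With exact gradients, the bound in (I) decreases geometrically until it is of order $(1-\beta_1)^2$. The three accelerated rates below follow from this.

\begin{corollary}[Optimal rates for \Adam{}]\label{cor:main}
Consider \Adam{} without rescaling with $q=h/10$, and put $\bar L=L+MD$. There are absolute constants $c$ and $C$ such that the following hold.
\begin{enumerate}
\item[(I)] \emph{Convex functions, with noise.} Let $K\ge2$ and $h=20\log K/K$, and suppose that
\[
\cR:=\bar LD^2h^2+\sigma D\sqrt{h\ell}\le cG .
\]
Take $s=D$ and $v_0=(\bar LG,\dots,\bar LG)$. For a value of $\eps$ which depends only on $\bar L,D,\sigma,K,\delta$, with probability at least $1-\delta$,
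\[
f(\theta_K)-f_\star\le C\left(\frac{\bar LD^2\log^2K}{K^2}+\sigma D\sqrt{\frac{\ell\,\log K}{K}}\right).
\]
\item[(II)] \emph{Strongly convex functions.} Let $\sigma=0$, and suppose that $f(\theta)-f_\star\ge\frac\mu2\norm{\theta-\theta_\star}^2$ for all $\theta$. Choose $D\le\sqrt{2G/\mu}$, as we may. Take $h=c\sqrt{\mu/\bar L}$, and $s$ and $v_0$ as in {\rm(I)}. For a value of $\eps$ which depends only on $\bar L,D,\mu$,
\[
f(\theta_k)-f_\star\le CG\exp\Bigl(-\frac c{20}\sqrt{\mu/\bar L}\;k\Bigr)\qquad\text{for all }k\ge0 .
\]
\item[(III)] \emph{Convex functions, without tuning.} Let $\sigma=0$ and $\eps=0$. Fix any $s>0$ and any $v_0>0$, and take $h=20\log K/K$. Then, as $K\to\infty$,
\[
\min_{k\le K}f(\theta_k)-f_\star=O\Bigl(\frac{\log^2K}{K^2}\Bigr),
\]
where the implied constants depend only on $L,M,G,D,s,\underline v,\overline v$.
\end{enumerate}
\end{corollary}

The condition $\cR\le cG$ only asks that the target accuracy be smaller than the bound on the initial error. In (III) one can take $v_0=\nabla f(\theta_0)^2$ whenever no partial derivative vanishes at $\theta_0$.

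\begin{proof}
For (I) and (II) we apply Theorem \ref{thm:main} with $\bar L$ in place of $L$, and we take $\sqrt\eps=Dw_\star$. Then $\Gamma^2=2$ and $\Lambda\le3\bar L$. Moreover $w_\star\le w_k\le w_\star+\beta_2^{k/2}\sqrt{\bar LG}/D$, so that
\begin{equation}\label{eq:tuned}
h\,w_kD^2\le 6C_0\cR+\beta_2^{k/2}\sqrt{G\cR}.
\end{equation}
If $\cR\le cG$ with $c$ small, then \eqref{eq:hyp} follows from \eqref{eq:tuned} and from $G\le\bar LD^2/2$.

In (I) we have $\beta_2^K\le e^{-hK/10}=K^{-2}$, and hence $G\beta_2^K\le\cR$. By \eqref{eq:tuned}, Theorem \ref{thm:main}(I) bounds the error by an absolute multiple of $\cR$.

In (II) we have $\cR=c^2\mu D^2\le2c^2G$ and $hw_\star\le6C_0c^2\mu$. Theorem \ref{thm:main}(II) therefore applies when $c$ is small, and $\beta_2^{k/2}\le e^{-hk/20}$.

In (III) we have $w_k=\beta_2^{k/2}w_0$ and $w_\star=C_0\Gamma^2\Lambda h$. For large $K$, the conditions \eqref{eq:hyp} hold and $w_1\ge w_\star$. Let $k\le K$ be the last index with $w_k\ge w_\star$. Then $w_k\le\max(2w_\star,w_0/K)=O(h)$, and so $\beta_2^k=O(h^2)$. We conclude by Theorem \ref{thm:main}(I) with horizon $k$.
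\end{proof}

\subsection{Original \Adam{}}

When $v_0=0$, the second moment has no initial value to remember, and some of its coordinates may stay small. The speed limit (b) then comes from a different, nonlinear effect. The normalized velocity of a coordinate can only build up slowly, so a coordinate which stays in a bounded interval never becomes fast (Lemma \ref{lem:speed}).

\begin{theorem}[Convergence of the original \Adam{}]\label{thm:KB}
Let $\sigma=0$. There are positive constants $c_1,c_2,C$, which depend only on $L,M,G,D$, with the following property. Let $K\ge2$ and $h=16\log K/K$, and suppose that $dh\le c_2$. Then the original \Adam{} with
\[
\beta_1=\beta_2=1-h,\qquad s=c_1d^{-3/4}h^{1/4},\qquad \eps=(dh)^{3/2}
\]
satisfies
\[
f(\theta_K)-f_\star\le C\Bigl(\frac{d\log K}{K}\Bigr)^{3/2}.
\]
\end{theorem}

The proof is in Appendix \ref{app:KB}.

\subsection{Heavy Ball}

With $P_k=wI$ and $\sigma=0$, the model \eqref{eq:model} reads
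\begin{equation}\label{eq:HB}
\theta_{k+1}=\theta_k+\beta_1(\theta_k-\theta_{k-1})-\alpha\nabla f(\theta_k),\qquad\theta_{-1}=\theta_0,
\end{equation}
where $\alpha=h/w$. Gradient descent is the case $\beta_1=0$.

\begin{theorem}[The exact exponent of the Heavy Ball]\label{thm:HB}\hfill
\begin{enumerate}
\item[(I)] Let $h=16\log K/K$. There is $C_1$, which depends only on $L,M,G,D$, such that \eqref{eq:HB} with $w=C_1h^{1/3}$ satisfies $f(\theta_K)-f_\star=O\bigl((\log K/K)^{4/3}\bigr)$ as $K\to\infty$. The implied constants depend only on $L,M,G,D$.
\item[(II)] There is an absolute constant $c>0$ with the following property. Let $K\ge1$ and $d=\lceil16\log(K+2)\rceil$. For every $\alpha>0$ and $\beta_1\in[0,1)$ there are $f$ and $\theta_0$ which satisfy Assumption \ref{ass:f} with $L=M=G=1$ and $D=13$, such that $f$ is $cK^{-4/3}$-strongly convex and the iterates \eqref{eq:HB} satisfy $\norm{\theta_k-\theta_\star}\ge c$ for all $k\le K$. In particular,
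\[
\min_{k\le K}f(\theta_k)-f_\star\ge\tfrac12c^3K^{-4/3}.
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:HB}. Put $\mu=cK^{-4/3}$ in (II). On this class of $\mu$-strongly convex functions, the Heavy Ball needs at least of order $\mu^{-3/4}$ steps to come within distance $c$ of the minimum. By Corollary \ref{cor:main}(II), \Adam{} needs $O(\mu^{-1/2}\log(1/\mu))$ steps.

\section{Considerations and guidelines for adaptive algorithms}\label{sec:Considerations}

\subsection{The exponents in Corollary \ref{cor:main}(I) cannot be improved}

For every deterministic first order method started at the origin and every $K$, there is a convex quadratic function, with Hessian of norm at most $1/2$ and a minimum point in the unit ball, on which the error after $K$ gradient evaluations is at least $c/K^2$ \cite{Nem}. Add to it the known function $\psi(\norm\theta)$, where $\psi$ is defined in Appendix \ref{app:HB} and vanishes on $[-1,1]$. This gives the method no information, keeps the minimum value, and can only increase the error. The sum satisfies Assumption \ref{ass:f} with absolute constants. Thus the Lipschitz Hessian does not lower the optimal rate. The term $\sigma D/\sqrt K$ is the classical statistical limit \cite{NY}. In the worst case, therefore, adaptivity cannot improve the order of the variance term; what it improves is the deterministic term.

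\subsection{The second moment acts as a warm-up}

In Theorem \ref{thm:main}, the matrix $P_k$ stays within a constant factor of $w_kI$, so the effective learning rate grows exponentially. What produces the optimal rate is the memory of $v_k$, and not the differences between its coordinates. Indeed, the same proof applies to a Heavy Ball method which is given the schedule $P_k=w_kI$ by hand. The content of the theorem is that \Adam{} generates such a schedule with constant hyper-parameters, and that the feedback of the gradients into $v_k$ does not destroy it. In Theorem \ref{thm:KB}, on the contrary, this feedback is the mechanism.

\subsection{On the choice of the hyper-parameters}

In Corollary \ref{cor:main}, each hyper-parameter has its own role. The number $1-\beta_1$ sets the final accuracy. The number $1-\beta_2$ sets the speed of the warm-up. The value $v_0$ protects the first steps, and $\eps$ ends the warm-up before the iteration becomes unstable. The condition $1-\beta_2\le(1-\beta_1)/10$ holds for the usual pairs $(0.9,0.99)$ and $(0.9,0.999)$. However, our rates require $\beta_1\to1$ as $K\to\infty$, and they are not statements about one fixed default setting. When $\eps=0$ the algorithm can later reach the edge of stability, studied in \cite{FY}. This is why Corollary \ref{cor:main}(III) concerns the best iterate.

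\section{Conclusion and final discussion}

On convex functions with Lipschitz gradient and Hessian, and with constant hyper-parameters, momentum alone gives the exponent $4/3$. Momentum together with a positively initialized second moment gives the optimal exponent $2$. The slow rates obtained in \cite{BG} are therefore not a limitation of \Adam{} on this class.

Two questions remain open. For the original algorithm we have proved the exponent $3/2$, with a dependence on the dimension, and we do not know whether either can be improved. We also do not know whether \Adam{} keeps any acceleration when only the gradient is Lipschitz. Our proofs use the Lipschitz Hessian in an essential way, through \eqref{eq:trap}.

\appendix

\section{Proofs of the general estimates}\label{app:general}

In the proofs of all upper bounds we assume that $\theta_\star=0$ and $f_\star=0$, and we write $f_k=f(\theta_k)$ and $\nabla f_k=\nabla f(\theta_k)$.

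\subsection{Proof of Lemma \ref{lem:Lyap}}

Put $X_k=\ps{m_k}{\theta_{k-1}}$. Since $\ps{m_k}{\Delta_k}=-2hT_k$, we have $X_k=\ps{m_k}{\theta_k}+2hT_k$, and therefore
\begin{equation}\label{eq:expand}
\cE_k=f_k+\Bigl(1-\frac h2\Bigr)T_k-\frac12\ps{\nabla f_k}{\Delta_k}-\frac14\ps{m_k}{\theta_k}.
\end{equation}
By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:CS}
|\ps{m_k}{\theta_k}|\le\sqrt{2T_kA_k}\le\frac{T_k}2+A_k,\qquad
|\ps{\nabla f_k}{\Delta_k}|\le\sqrt{2T_kQ_k}\le\frac{T_k}2+Q_k .
\end{equation}
As $h\le1/4$, this gives \eqref{eq:sandwich}.

Let $\varphi(t)=f(\theta_k+t\Delta_{k+1})$. Integration by parts gives
\[
\varphi(1)-\varphi(0)-\frac{\varphi'(0)+\varphi'(1)}2=\int_0^1\bigl(\tfrac12-t\bigr)\bigl(\varphi''(t)-\varphi''(\tfrac12)\bigr)\,dt .
\]
Since the Hessian is $M$-Lipschitz, it follows that
\begin{equation}\label{eq:trap}
f_{k+1}-f_k\le\frac12\ps{\nabla f_k+\nabla f_{k+1}}{\Delta_{k+1}}+\frac M{12}\norm{\Delta_{k+1}}^3 .
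\end{equation}
Hence $F_k=f_k-\frac12\ps{\nabla f_k}{\Delta_k}$ satisfies
\begin{equation}\label{eq:F}
F_{k+1}-F_k\le\frac12\ps{g_k-\xi_k}{\Delta_k+\Delta_{k+1}}+\frac M{12}\norm{\Delta_{k+1}}^3 .
\end{equation}

Fix a coordinate. Denote by $g,m,P,\Delta$ its values at time $k$, and use primes for time $k+1$. From $hg=m'-\beta_1m$ and $\Delta=-m/P$ we obtain
\[
\frac12g(\Delta+\Delta')=-\frac{m'^2}{2hP'}+\beta_1\frac{m^2}{2hP}-\frac{mm'}{2hP}\Bigl(1-\beta_1\frac P{P'}\Bigr).
\]
The last bracket lies in $[0,J_k]$ by Assumption \ref{ass:P}. Also $mm'=\beta_1m^2+hmg\ge-h^2g^2/(4\beta_1)$. Summing over the coordinates,
\begin{equation}\label{eq:T}
\frac12\ps{g_k}{\Delta_k+\Delta_{k+1}}\le-T_{k+1}+(1-h)T_k+hJ_k\norm{g_k}^2_{P_k^{-1}} .
\end{equation}
Next, $X_{k+1}=(1-h)\ps{m_k}{\theta_k}+h\ps{g_k}{\theta_k}$, so by \eqref{eq:star},
\begin{equation}\label{eq:X}
X_{k+1}-X_k\ge-2hT_k-h\ps{m_k}{\theta_k}+hf_k+h\ps{\xi_k}{\theta_k}.
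\end{equation}

Let $R_k$ be the sum of the last three terms of \eqref{eq:step}. Since $\cE_k=F_k+T_k-X_k/4$, the inequalities \eqref{eq:F}, \eqref{eq:T} and \eqref{eq:X} give
\[
\cE_{k+1}-\cE_k\le-\frac h2T_k+\frac h4\ps{m_k}{\theta_k}-\frac h4f_k+R_k .
\]
Adding $h/4$ times \eqref{eq:expand}, we get
\[
\cE_{k+1}-\Bigl(1-\frac h4\Bigr)\cE_k\le-\frac h4T_k+\frac{3h}{16}\ps{m_k}{\theta_k}-\frac h8\ps{\nabla f_k}{\Delta_k}+R_k .
\]
By \eqref{eq:CS}, the right-hand side is at most $h(A_k+Q_k)+R_k$. \qed

\subsection{Proof of Theorem \ref{thm:comparison}}

We use repeatedly that $B_j\le\frac{32}{31}B_{j+1}$ and that, since $1-h/4\le\gamma^2$,
\begin{equation}\label{eq:weights}
(1-h/4)^{k-j}B_j\le\gamma^{k-j}B_k\quad(j\le k),\qquad\qquad\sum_{i\ge0}\gamma^i=\frac8h .
\end{equation}

\emph{Step 1: the noise.} Put
\[
\widetilde\Delta_j=\Delta_j-\frac h{\beta_1}P_j^{-1}\nabla f_j,\qquad
U_j=\frac12(\Delta_j+\widetilde\Delta_j)+\frac h4\theta_j,\qquad
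r_j=\sqrt{hB_j/w_j}.
\]
The vector $U_j$ is determined by $\xi_0,\dots,\xi_{j-1}$. Let $Z_j=-\ps{\xi_j}{U_j}$ if $\norm{U_j}\le3r_j$, and let $Z_j=0$ otherwise. These are martingale differences, and $|Z_j|\le3\sigma r_j\le3\lambda_jB_j\sqrt{h/\ell}$. By \eqref{eq:weights}, the $j$-th term of
\[
S_k=\sum_{j=k_0}^{k-1}(1-h/4)^{k-1-j}Z_j
\]
is bounded in absolute value by $6\eta\gamma^{k-1-j}B_k\sqrt{h/\ell}$. The squares of these bounds add up to at most $288\eta^2B_k^2/\ell$. Azuma's inequality gives $\mathbb P(S_k>24\eta B_k)\le e^{-\ell}\le\delta/K$. From now on we work on the event where $S_k\le24\eta B_k$ for all $k\in(k_0,K]$. Its probability is at least $1-\delta$.

\emph{Step 2: a rough bound.} We argue by induction. Let $k>k_0$, and suppose that $E_j\le B_j$ for $k_0\le j<k$. We have $\norm{\Delta_k}^2\le2hE_k/w_k$. Lemma \ref{lem:energy} and \eqref{eq:lambda} then give
\[
E_k\le\tfrac{32}{31}B_k+\eta E_k+\eta\sqrt{B_kE_k},
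\]
so $E_k\le2B_k$. Therefore (a), (b) and (c) hold at every index up to and including $k$.

\emph{Step 3: the error terms.} For $k_0\le j\le k$, we have $A_j\le\eta B_j$ by (a). By \eqref{eq:grad}, \eqref{eq:lambda} and (b),
\begin{gather*}
Q_j\le4\lambda_jB_j,\qquad h\norm{g_j}^2_{P_j^{-1}}\le2Q_j+\frac{2h\sigma^2}{w_j}\le9\lambda_jB_j,\\
M\norm{\Delta_j}^3\le\eta w_j\norm{\Delta_j}^2\le4\eta hB_j .
\end{gather*}
Furthermore,
\[
\norm{\Delta_j}\le2r_j,\qquad
\frac h{\beta_1}\norm{P_j^{-1}\nabla f_j}\le\frac43\sqrt{\frac{hQ_j}{w_j}}\le r_j,\qquad
h\norm{\theta_j}\le\sqrt{\frac{hA_j}{w_j}}\le r_j .
\]
Hence $\|\widetilde\Delta_j\|\le3r_j$ and $\norm{U_j}\le3r_j$, so that $Z_j=-\ps{\xi_j}{U_j}$. Finally,
\[
\Delta_{j+1}=\beta_1P_jP_{j+1}^{-1}\Bigl(\widetilde\Delta_j-\frac h{\beta_1}P_j^{-1}\xi_j\Bigr),
\]
which gives $\|\Delta_{j+1}-\widetilde\Delta_j\|\le3J_jr_j+\frac43h\sigma/w_j$. The last term of \eqref{eq:step} is therefore at most $Z_j+J_j\lambda_jB_j+\eta hB_j$. Altogether, for $k_0\le j<k$,
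\[
\cE_{j+1}\le(1-h/4)\cE_j+13\eta hB_{j+1}+20J_j\lambda_jB_{j+1}+Z_j .
\]

\emph{Step 4: conclusion.} By \eqref{eq:sandwich}, $\cE_{k_0}\le7\eta B_{k_0}$. We iterate the last inequality and use \eqref{eq:weights}, (c) and Step 1:
\[
\cE_k\le(7+104+20+24)\,\eta B_k=155\,\eta B_k .
\]
By \eqref{eq:sandwich} again, $E_k\le2(\cE_k+A_k+Q_k)\le320\,\eta B_k=B_k$. \qed

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

Fix the absolute constants $a=4/\eta$, $C_2=\sqrt{35/\eta}$ and $C_1=2C_2a^2/\eta$. The constant $C_0\ge16C_1$ is taken large in terms of these.

\subsection{Convex functions}

We apply Theorem \ref{thm:comparison} with $k_0=0$, with the numbers $w_k$ of the statement, and with
\[
B_k=\eta^{-1}G\gamma^k+C_1\Gamma h\,w_kD^2 .
\]
Assumption \ref{ass:P} holds, and $P_k\succeq w_kI$ because $v_k\ge\beta_2^kv_0$. We have $\gamma\le\beta_2$ and $\sqrt{\beta_2}\,w_k\le w_{k+1}\le w_k$. Hence $B_{k+1}\ge\gamma B_k$, and $w_k\ge w_\star$ for $k\le K$. Also $E_0\le G\le\eta B_0$. Since $B_k\ge hw_kD^2$,
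\begin{equation}\label{eq:lambdaB}
\lambda_k\le\frac{hL}{w_k}+\frac{\sigma}{w_kD}\sqrt{\frac\ell h}\le\frac1{C_0\Gamma^2}\le\eta .
\end{equation}
The definition of $\Gamma$ gives
\begin{equation}\label{eq:transient}
LG\gamma^k\le\Gamma^2\underline v\,\beta_2^k\le\Gamma^2s^2w_k^2 .
\end{equation}
Now suppose that $E_j\le2B_j$ for all $j\le k$. By \eqref{eq:hyp} we have $2B_j\le aG$, so $\norm{\theta_j}\le aD$ by \eqref{eq:level}.

\emph{The second moment stays of the order of its lower bound.} The definition of $w_\star$ gives $hLD^2\le s^2w_\star/(C_0\Gamma^2)$ and $\sigma\le sw_\star/C_0$. By \eqref{eq:grad}, for $j\le k$,
\begin{equation}\label{eq:g}
\norm{g_j}^2\le8LB_j+2\sigma^2\le8\eta^{-1}LG\gamma^j+s^2w_\star w_j .
\end{equation}
Since $q\le h/10$ and $w_j\le\beta_2^{-(k-j)/2}w_k$,
\[
\sum_{j<k}q\beta_2^{k-1-j}\gamma^j\le\frac{q\,\beta_2^k}{h/8-q}\le4\beta_2^k,\qquad
\sum_{j<k}q\beta_2^{k-1-j}w_j\le(1+\beta_2^{-1/2})w_k\le3w_k .
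\]
Each coordinate of $v_k+\eps$ is therefore at most
\[
\eps+\beta_2^k(\overline v+32\eta^{-1}LG)+3s^2w_k^2\le35\eta^{-1}\Gamma^2s^2w_k^2 .
\]
In other words,
\begin{equation}\label{eq:Pupper}
w_kI\preceq P_k\preceq C_2\Gamma w_kI .
\end{equation}

\emph{Condition (a).} By \eqref{eq:Pupper}, $A_k\le C_2a^2\Gamma hw_kD^2\le\frac\eta2B_k$.

\emph{Condition (b).} We have $\norm{\Delta_k}^2\le4hB_k/w_k$. Using \eqref{eq:transient} and $MD\le\Lambda$,
\[
\frac{M^2\norm{\Delta_k}^2}{w_k^2}\le\frac4\eta\cdot\frac{\Gamma^2hM^2s^2}{Lw_k}+4C_1\Gamma\Bigl(\frac{hMD}{w_k}\Bigr)^2\le\frac4{\eta C_0}+\frac{4C_1}{C_0^2}\le\eta^2 .
\]

\emph{Condition (c).} For $x>0$ we have $1-\beta_1x=h+\beta_1(1-x)\le h+\frac{\beta_1}2(x^{-2}-1)$. We apply this to the diagonal entries of $P_jP_{j+1}^{-1}$, and then use \eqref{eq:g} and \eqref{eq:transient}:
\[
J_j\le h+\frac{q\norm{g_j}^2}{2s^2w_j^2}\le h+\frac q2\Bigl(\frac{8\Gamma^2}\eta+1\Bigr)\le\frac{2\Gamma^2h}\eta .
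\]
By \eqref{eq:lambdaB}, the sum in (c) is at most $16/(\eta C_0)\le\eta$.

Theorem \ref{thm:comparison} now gives $f(\theta_k)\le E_k\le B_k$, which proves (I).

\subsection{Functions with quadratic growth}

Here $\sigma=0$, and $w_k\ge\sqrt\eps/s\ge w_\star$ for all $k$. We use the smaller sequence
\[
B_k'=\eta^{-1}G\gamma^k+C_1\Gamma h\,\beta_2^{k/2}w_0D^2\le B_k .
\]
It satisfies $B'_{k+1}\ge\gamma B_k'$ and $E_0\le\eta B_0'$, and $\lambda_k$ is unchanged. Suppose that $E_j\le2B'_j$ for all $j\le k$. Then (b), (c) and \eqref{eq:Pupper} hold by the previous subsection. For (a), we use $w_k\le\beta_2^{k/2}w_0+\sqrt\eps/s$, together with $\norm{\theta_k}^2\le\min(a^2D^2,4B_k'/\mu)$:
\[
A_k\le C_2\Gamma h\,\beta_2^{k/2}w_0\,a^2D^2+C_2\Gamma h\,\frac{\sqrt\eps}s\cdot\frac{4B_k'}\mu
\le\Bigl(\frac\eta2+\frac{4C_2}{C_0}\Bigr)B_k'\le\eta B_k' .
\]
Theorem \ref{thm:comparison} applies for every $K$. By \eqref{eq:hyp}, it gives $f(\theta_k)\le B_k'\le C_0G\beta_2^{k/2}$. \qed

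\section{Proof of Theorem \ref{thm:KB}}\label{app:KB}

Write $\beta=\beta_1=\beta_2$ and $b_k=1-\beta^k$. The diagonal of $sP_k$ is $\sqrt{b_kv_k}+b_k\sqrt\eps$. Assumption \ref{ass:P} holds as soon as $c_2\le1/4$.

\subsection{A speed limit}

\begin{lemma}\label{lem:speed}
For every $k\ge1$ we have $\norm{\Delta_k}\le s\sqrt d$. If $\norm{\theta_j}\le R$ for all $j\le k$, then
\[
\norm{\Delta_k}\le\sqrt d\,\Bigl(\frac{16s^2Rh}{b_k}\Bigr)^{1/3}.
\]
\end{lemma}

\begin{proof}
Fix a coordinate and omit it from the notation. Put $u_j=-\Delta_j/s$, so that $u_0=0$ and $u_j=m_j/(sP_j)$ for $j\ge1$. By symmetry we may assume that $u_k>0$. For $0\le j\le k$, the Cauchy--Schwarz inequality gives
\[
m_k=\beta^{k-j}m_j+\sum_{i=j}^{k-1}h\beta^{k-1-i}g_i\le\beta^{k-j}m_j+\sqrt{b_{k-j}v_k}.
\]
Since $P_k\ge\beta^{k-j}P_j$ and $sP_k\ge\sqrt{b_kv_k}$, it follows that
\[
u_k\le\max(u_j,0)+\sqrt{b_{k-j}/b_k}.
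\]
Taking $j=0$ gives $u_k\le1$, and hence the first claim.

Let $n=\lfloor u_k^2b_k/(4h)\rfloor$. Since $b_i\le hi$ for all $i$, we have $n\le k/4$, and $u_j\ge u_k/2$ for $k-n\le j\le k$. During these $n+1$ steps the coordinate moves in one direction, by at least
\[
(n+1)\frac{su_k}2\ge\frac{su_k^3b_k}{8h}.
\]
This displacement is at most $2R$. Hence $(su_k)^3\le16s^2Rh/b_k$.
\end{proof}

With our choice of $s$, the two bounds of the lemma give
\begin{equation}\label{eq:speed}
\norm{\Delta_k}\le c_1,\qquad\norm{\Delta_k}\le(16c_1^2R/b_k)^{1/3}\sqrt h .
\end{equation}
Below, all constants may depend on $L,M,G,D$. We first choose $c_1$ small, then $C_1$ large, and then $c_2$ small. Note that $dh\le c_2$ forces $K$ to be large.

\subsection{The initial phase}

Let $k_0=\lceil1/h\rceil\le K$. We claim that $E_k\le2G$ for all $k\le k_0$. Suppose that this holds before time $k$, and take $c_1\le D$. By \eqref{eq:level} and the first bound in \eqref{eq:speed}, we have $\norm{\theta_j}\le3D$ for all $j\le k$. For $j\le k_0$ we have $hj\le5/4$, and hence $b_j\ge1-e^{-hj}\ge hj/2$. Lemma \ref{lem:energy} and the second bound in \eqref{eq:speed} give
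\[
E_k\le G+\frac L2(96c_1^2D)^{2/3}h^{1/3}\sum_{j=1}^{k_0}j^{-2/3}\le G+2L(96c_1^2D)^{2/3}.
\]
This is at most $2G$ when $c_1$ is small, which proves the claim.

\subsection{The main phase}

For $k\ge k_0$ we have $b_k\ge1/2$. We apply Theorem \ref{thm:comparison} with
\[
w_k=w=\frac{\sqrt\eps}{2s}=\frac{d^{3/2}\sqrt h}{2c_1},\qquad B_k=2\eta^{-1}G\gamma^{k-k_0}+C_1\eps .
\]
When $c_2$ is small, $C_1\eps\le G$ and $\lambda_k=2c_1Ld^{-3/2}\sqrt h\le\eta$, so \eqref{eq:lambda} holds. Suppose that $E_j\le2B_j$ for $k_0\le j\le k$. Together with the initial phase, this gives $E_j\le aG$ and $\norm{\theta_j}\le aD$ for all $j\le k$, where $a=6/\eta$.

\emph{Condition (b).} By \eqref{eq:speed}, $M\norm{\Delta_k}\le M(32c_1^2aD)^{1/3}\sqrt h$. This is at most $\eta w$ when $c_1$ is small.

\emph{Condition (a).} Define $B_j$ for $j<k_0$ by the same formula. Then $E_j\le2B_j\le2\gamma^{j-k}B_k$ for all $j\le k$. By \eqref{eq:grad}, each coordinate of $v_k$ is at most
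\[
4LB_k\sum_{i\ge1}h\beta^{i-1}\gamma^{-i}=\frac{4LB_kh}{\gamma-\beta}\le5LB_k .
\]
Hence $\norm{P_k}\le(\sqrt{5LB_k}+\sqrt\eps)/s$. Since $h/s=\sqrt\eps/c_1$ and $\eps\le B_k/C_1$,
\[
A_k\le\frac{a^2D^2}{c_1}\bigl(\sqrt{5L\eps B_k}+\eps\bigr)\le\frac{a^2D^2}{c_1}\Bigl(\sqrt{\frac{5L}{C_1}}+\frac1{C_1}\Bigr)B_k .
\]
This is at most $\eta B_k$ when $C_1$ is large.

\emph{Condition (c).} Let $P_{j,i}$ be the diagonal entries of $P_j$. By Assumption \ref{ass:P} and the inequality $1-x\le\log(1/x)$, we have $J_j\le\sum_i\log\bigl(P_{j+1,i}/(\beta P_{j,i})\bigr)$. The sum over $j$ telescopes. The bound on $P_k$ above gives $\norm{P_k}/w\le C/\sqrt\eps\le CK$, so
\[
\sum_{j=k_0}^{k-1}J_j\le d\Bigl(\log\frac{\norm{P_k}}w+K\log\frac1\beta\Bigr)\le Cd\log K .
\]
The sum in (c) is therefore at most $C\sqrt h\log K$. This is at most $\eta$ when $c_2$ is small.

We conclude that $f(\theta_K)\le B_K$. Finally $\gamma^{K-k_0}\le Ce^{-hK/8}=CK^{-2}\le C\eps$, so $B_K\le C\eps$. \qed

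\section{Proof of Theorem \ref{thm:HB}}\label{app:HB}

\subsection{The upper bound}

Let $a=4/\eta$. We apply Theorem \ref{thm:comparison} with $k_0=0$, $w_k=w$ and
\[
B_k=\eta^{-1}\bigl(G\gamma^k+a^2hwD^2\bigr).
\]
For large $K$ we have $2B_k\le aG$ and $\lambda_k=hL/w\le\eta/8$. Condition (a) follows from \eqref{eq:level}. Condition (c) follows from $J_k=h$. Since $\norm{\Delta_k}^2\le2haG/w$, condition (b) holds when $C_1^3\ge2aM^2G/\eta^2$. Hence $f(\theta_K)\le B_K=O(K^{-2}+h^{4/3})$.

\subsection{The lower bound for very large or very small steps}

Recall that $w=h/\alpha$, and let $c_0\in(0,1)$ be a small absolute constant, fixed in the next subsection. The examples of this subsection are one-dimensional, with $\theta_0=1$. To place them in $\R^d$, we add half the squared norm of the other coordinates and start those coordinates at zero.

Suppose first that $\alpha\ge4$, and take $f(\theta)=\theta^2/2$. The numbers $z_k=(-1)^k\theta_k$ satisfy
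\[
z_{k+1}=(\alpha-1-\beta_1)z_k-\beta_1z_{k-1},\qquad z_0=1,\quad z_{-1}=-1 .
\]
Since $\alpha-1-\beta_1\ge2$, induction gives $z_{k+1}\ge z_k\ge1$ for all $k\ge0$.

Suppose next that $\alpha\le K^{-2/3}$ or that $w\ge c_0K^{-1/3}$. Define $\psi$ by
\[
\psi(0)=\psi'(0)=0,\qquad\psi''(t)=\tfrac12\min\bigl(1,\max(|t|-1,0)\bigr).
\]
Take $f(\theta)=\frac\mu2\theta^2+\psi(\theta)$ with $\mu=\frac12c_0K^{-4/3}$. Assumption \ref{ass:f} holds with the stated constants, because $\psi(t)\ge(|t|-2)^2/4$ for $|t|\ge2$. As long as the iterates lie in $[0,1]$, the derivative of $f$ at these points lies in $[0,\mu]$. For $k\le K$ we then have
\[
0\le-\Delta_k\le\alpha\mu\min(K,1/h)=\mu\min(\alpha K,1/w)\le\frac1{2K}.
\]
By induction, $\theta_k\ge1/2$ for all $k\le K$.

\subsection{The lower bound in the remaining case}

We now have $K^{-2/3}<\alpha<4$ and $w<c_0K^{-1/3}$. Put $N=\lceil4/\sqrt\alpha\rceil\ge3$. Then
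\begin{equation}\label{eq:N}
16\le\alpha N^2\le36,\qquad wN\le6c_0 .
\end{equation}
We construct an oscillation which never returns close to a point that it has visited. We then add to a quadratic function small bumps which cancel the friction along this oscillation.

\emph{Step 1: an oscillation with separated points.} Let $\epsilon=1/56$, let $u$ be uniform on $[1,2]$, and let $t>0$. Then
\begin{equation}\label{eq:anti}
\mathbb P\bigl(|\sin tu|\le\epsilon\min(t,1)\bigr)\le\tfrac14,\qquad\mathbb P\bigl(|\cos tu|\le\epsilon\bigr)\le\tfrac14 .
\end{equation}
Indeed, both events are empty when $t\le1/2$. When $t\ge1/2$, each event requires $tu$ to lie in one of at most $t/\pi+2$ intervals of length at most $\pi\epsilon$. This has probability at most $14\epsilon$.

Let $\omega_1,\dots,\omega_d$ be independent and uniform on $[1/N,2/N]$, and put
\[
y_k=d^{-1/2}\bigl(\cos(\omega_i(k+\tfrac12))\bigr)_{i=1}^d,\qquad k\ge-1 .
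\]
Let $0\le j<k\le K$ with $k\ge N$. By \eqref{eq:anti}, for each $i$, with probability at least $1/2$,
\[
\bigl|\cos(\omega_i(k+\tfrac12))-\cos(\omega_i(j+\tfrac12))\bigr|
=2\Bigl|\sin\frac{\omega_i(k+j+1)}2\Bigr|\,\Bigl|\sin\frac{\omega_i(k-j)}2\Bigr|\ge\frac{\epsilon^2}{2N}.
\]
By Hoeffding's inequality, this holds for at least $d/4$ indices $i$, except with probability at most $e^{-d/8}\le(K+2)^{-2}$. The same is true of the inequality $|\cos(\omega_i(k+\frac12))|\ge\epsilon$, for each $0\le k\le K$. There are at most $(K+1)^2$ exceptional events in all. With $\kappa=\epsilon^2/8$, we can therefore fix frequencies such that
\begin{equation}\label{eq:sep}
\norm{y_k}\ge2\kappa\quad(0\le k\le K),\qquad
\norm{y_k-y_j}\ge\frac{2\kappa}N\quad(0\le j<k\le K,\ k\ge N).
\end{equation}
We also have $\norm{y_k}\le1$ and $\norm{y_k-y_{k-1}}\le2/N$.

Let $H=\alpha^{-1}\diag(2-2\cos\omega_i)$. Then $y_{-1}=y_0$ and $y_{k+1}=2y_k-y_{k-1}-\alpha Hy_k$. For $0\le\omega\le1$ we have $0.9\,\omega^2\le2-2\cos\omega\le\omega^2$. Hence $\alpha\norm H\le4/N^2$, and \eqref{eq:N} gives $\frac1{40}I\preceq H\preceq\frac14I$.

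\emph{Step 2: friction during the first steps.} The first points are too close to each other to carry bumps, so we let the friction act on them. Define $x_{-1}=x_0=y_0$ and
\begin{equation}\label{eq:x}
x_{k+1}=2x_k-x_{k-1}-\alpha Hx_k-h\,\mathbf 1_{\{k<N\}}(x_k-x_{k-1}).
\end{equation}
By variation of constants,
\[
x_k-y_k=-h\sum_{0\le j<\min(k,N)}\diag\Bigl(\frac{\sin((k-j)\omega_i)}{\sin\omega_i}\Bigr)(x_j-x_{j-1}).
\]
The diagonal matrices in this sum have norm at most $2N$. Suppose that $\norm{x_j}\le2$ for all $j<k$. For $j<\min(k,N)$, equation \eqref{eq:x} then gives $\norm{x_j-x_{j-1}}\le2j\alpha\norm H\le8/N$. Since $h=\alpha w$, it follows from \eqref{eq:N} that
\[
\norm{x_k-y_k}\le16hN\le\frac{576\,w}N\le\frac\kappa{2N},
\]
provided that $c_0$ is small. In particular $\norm{x_k}\le2$, so this bound holds for all $k$ by induction. Consequently the points $x_k$ satisfy \eqref{eq:sep} with $\kappa$ in place of $2\kappa$, and $\norm{x_k-x_{k-1}}\le3/N$.

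\emph{Step 3: the function.} Fix a smooth function $\chi:\R\to[0,1]$ which equals $1$ near $0$ and vanishes on $[1/2,\infty)$. Put $r=\kappa/(2N)$ and
\[
\phi(\theta)=-w\sum_{k=N}^K\ps{x_k-x_{k-1}}{\theta-x_k}\,\chi\Bigl(\frac{\norm{\theta-x_k}^2}{r^2}\Bigr),
\qquad f(\theta)=\frac12\ps{H\theta}\theta+\phi(\theta).
\]
The sum is empty if $N>K$. The open balls of radius $r$ around $x_N,\dots,x_K$ are disjoint. None of them contains the origin, or a point $x_j$ with $j\le K$ other than its centre. Differentiating a single term along unit vectors, we find
\[
\norm{\nabla^2\phi}\le\frac{Cw}{Nr},\qquad\norm{\nabla^3\phi}\le\frac{Cw}{Nr^2},
\]
where $C$ depends only on $\chi$. By \eqref{eq:N}, both bounds are at most an absolute multiple of $c_0$. We choose $c_0$ so that they are at most $1/80$.

Then $\frac1{80}I\preceq\nabla^2f\preceq I$, the Hessian is $1$-Lipschitz, and the minimum of $f$ is $f(0)=0$. Moreover $f(x_0)\le1$, and $f(\theta)\le1$ implies $\norm\theta\le\sqrt{160}\le13$. So Assumption \ref{ass:f} holds with $\theta_0=x_0$ and the stated constants.

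For $0\le k\le K$ we have
\[
\nabla f(x_k)=Hx_k-w\,\mathbf 1_{\{k\ge N\}}(x_k-x_{k-1}).
\]
Since $\alpha w=h$, equation \eqref{eq:x} is exactly the Heavy Ball recursion \eqref{eq:HB} for $f$. Hence $\theta_k=x_k$ and $\norm{\theta_k}\ge\kappa$ for all $k\le K$. In all cases, the theorem holds with $c=\min(c_0/2,\kappa)$. \qed

\end{document}
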